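\documentclass[final,5p,times,twocolumn,numbers]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\kp}{k_{\mathrm p}}
\newcommand{\kd}{k_{\mathrm d}}
\newcommand{\td}{\tau_{\mathrm d}}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\begin{frontmatter}

\title{Length-Independent Safety Margins for Linear Vehicle Platoons\\ with Packet Timeouts under Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string-stable platoon can still suffer a collision when its leader brakes while packets are being lost. A simulation settles the matter only for one platoon length and one loss sequence. In this paper, we treat all lengths and all loss sequences together. We consider the standard linear cooperative adaptive cruise control model, with identical vehicles that start in equilibrium and discard a received value after a timeout. When the time gap exceeds an explicit bound, we prove that every bounded leader maneuver changes the inter-vehicle distances by an amount that is bounded independently of the platoon length and of the losses. No dwell time, burst limit, or loss statistics are assumed. Moreover, behind a leader that does not reverse, collisions are confined to a bounded number of front vehicles for any positive standstill distance. If the parameters pass an algebraic test, which holds for standard gains with moderate timeouts, the bound is sharp and equals $\sqrt{2/\kp}$, where $\kp$ is the position gain. This is the time gap already needed with no communication. Without the timeout, periodic losses defeat the guarantee on an interval of larger time gaps. The proof shows that long platoons are governed by scalar diffusion equations with measurable coefficients and then applies Nash's regularity theorem. The time-gap bounds are explicit, but the constants in the distance bounds are not.
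\end{abstract}

\begin{keyword}
Vehicle Platoons, Packet Losses, Collision Avoidance, String Stability, Switched Systems
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In cooperative adaptive cruise control (CACC), each vehicle of a platoon measures the gap to its predecessor and receives the predecessor's desired acceleration by radio \cite{ploeg2014,dolk2017}. When the radio is silent, only adaptive cruise control (ACC) remains. A platoon on a congested or jammed channel is in neither mode for long. Each link fails and recovers on its own schedule, possibly in the middle of a braking maneuver.

Chen and Cetinkaya \cite{chen2025} studied this situation with a simulation method that certifies the minimum inter-vehicle distance up to a prescribed error. For ten vehicles, they found that gains which are string stable under good communication can lead to collisions. They also found that the harmful loss sequences can be rare, and that a larger time gap helps. Their findings raise a question that no finite set of simulations can answer. \emph{Which time gaps allow a single standstill distance to prevent collisions for every platoon length and every sequence of packet losses?}

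A permanent outage is one such sequence, so the time gap cannot be below the one at which ACC is string stable. The difficulty is to decide whether intermittent communication is worse than none. Every switch creates a transient, and transients created at different vehicles can be timed to meet further back. We address this question for the homogeneous linear model of \cite{chen2025}, started in equilibrium, with one change: a received value is discarded once its age reaches a timeout $\Theta$. We obtain four results.

First, for all stabilizing gains and every timeout, we give an explicit finite time gap $h_+$ above which velocities, accelerations, and distances are bounded uniformly in time, in the vehicle index, and in the loss sequences (Theorem~\ref{thm:main}). The leader may perform any maneuver with bounded velocity and desired acceleration.

Second, in the same range of time gaps, the platoon satisfies an asymptotic maximum principle. Far from the leader, velocities stay arbitrarily close to the range of the leader's velocity, and spacing errors tend to zero. Hence, up to any tolerance, the minimum distance during braking is determined by a bounded number of front vehicles (Corollary~\ref{cor:finite}).

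Third, under an algebraic condition on the gains, the time constant, and the timeout, the threshold is exactly $\sqrt{2/\kp}$ (Theorem~\ref{thm:sharp}). Arbitrary switching then requires no larger time gap than a permanent outage. The condition holds for the usual design of \cite{ploeg2015} and for several designs in \cite{chen2025}, with timeouts between $0.3$ and $0.7\,\mathrm{s}$. It also holds whenever $\kp$ is small enough.

Fourth, the timeout cannot be dropped from this statement. For the same gains, if the last value is held indefinitely and $2<\kp h^2<2.434$, then the $\ell$-consecutive losses of \cite{chen2025} with large $\ell$ defeat every standstill distance behind an oscillating leader (Theorem~\ref{thm:hold}).

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:dynamics} and~\ref{sec:losses} describe the vehicles and the channel. Section~\ref{sec:bounds} proves the length-independent bounds, and Section~\ref{sec:threshold} identifies the threshold. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes.

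\textbf{Notation:} We write $\|\cdot\|$ for the norm of $L^2(\R)$, $H^1$ and $H^2$ for the usual Sobolev spaces, $\partial$ for the time derivative, and $\ii$ for the imaginary unit. The unitary Fourier transform is $\mathcal F$ and the Laplace transform is $\mathcal L$. A transfer function and its convolution operator share one symbol. The letter $C$ denotes positive constants that may change between occurrences. Unless stated otherwise, they do not depend on the vehicle index, the time, the maneuver, or the losses.

\section{Relevant Work and Research Gap}
\label{sec:related}

\subsection{String Stability under Communication Outages}

String stability of CACC is usually established by showing that each vehicle has $L^2$ gain at most one \cite{ploeg2014}. This has been done with sampling and delays \cite{oncu2014}, with event-triggered transmissions \cite{dolk2017}, and with a bounded number of successive dropouts \cite{merco2021}. Random losses have been studied through means and variances \cite{acciani2022,gordon2022}. Fallback to on-board sensing is analyzed in \cite{ploeg2015}. Switching between CACC and ACC is treated in \cite{harfouch2018} under dwell-time conditions and in \cite{sun2021} as a security game. The choice between discarding and holding a stale input was examined for a single loop in \cite{schenato2009}.

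\subsection{Guarantees on Inter-vehicle Distances}

Bounds on spacing errors under prescribed network conditions are derived in \cite{giordano2019} for a different controller. With exact feedforward, \cite{barkai2026} shows that safety passes from each CACC vehicle to the next, and leaves the imperfect case for future work. Safety can also be enforced by a nonlinear redesign, as in \cite{trakas2026}. We know of no earlier distance bound for the standard controller that is uniform both in the platoon length and over unrestricted, link-dependent losses.

\subsection{Analytical Tools}

Our frequency condition is of the circle-criterion type \cite{zames1966,megretski1997}. On its own, it yields energy estimates, whereas a collision depends on peak values. For powers of one time-invariant filter, peak bounds go back to the theory of difference schemes \cite{thomee1965}. That theory does not cover arbitrary switching.

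We combine four known ideas from partial differential equations: exponentially weighted energy estimates \cite{davies1987}, compensated compactness \cite{tartar1979}, the compactness method of Avellaneda and Lin \cite{avellaneda1987}, and the regularity theorem of Nash and Moser \cite{nash1958,moser1964}. The new step is to show that every large-scale limit of a lossy platoon solves a scalar uniformly parabolic equation, even though the platoon itself need not obey a maximum principle.

\section{Vehicle Platoon Dynamics}
\label{sec:dynamics}

\subsection{Vehicles and controllers}

We use the predecessor-following model of \cite{dolk2017,chen2025}. Vehicle $0$ is a virtual reference. For $i\ge0$,
\begin{align}
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \td\dot a_i=-a_i+u_i, \label{eq:vehicle}
\end{align}
where $u_i$ is the desired acceleration and $\td>0$. For $i\ge1$, the inter-vehicle distance and the spacing error are
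\begin{align}
d_i\triangleq p_{i-1}-p_i-L_i,\qquad e_i\triangleq d_i-r-hv_i. \label{eq:distance}
\end{align}
Here $L_i$ is the vehicle length, $r>0$ is the standstill distance, and $h>0$ is the time gap. The controller is
\begin{align}
h\dot u_i=-u_i+\kp e_i+\kd\dot e_i+\hat u_{i-1}, \label{eq:controller}
\end{align}
where $\hat u_{i-1}$ is the output of the receiver and $\hat u_0=u_0$. Throughout, $\kp>0$ and $\kd>\td\kp$.

No vehicle influences those ahead of it. We therefore work with an infinite string, whose first $n$ vehicles form the platoon of length $n$. For $t<0$, the string is in equilibrium at a velocity $v^\circ$. That is, $v_i=v^\circ$ and $a_i=u_i=\hat u_i=e_i=0$.

\subsection{Transfer functions}

Define
\begin{align*}
D(s)&\triangleq\td s^3+s^2+\kd s+\kp,\\
S(s)&\triangleq\frac{s^2(1+\td s)}{D(s)},\qquad
\Gamma(s)\triangleq\frac{1-S(s)}{1+hs}.
\end{align*}
The polynomial $D$ is Hurwitz, and $S(s)=s^2/\kp+O(s^3)$ near zero. We have $u_i=\partial(1+\td\partial)v_i$ and $\dot e_{i+1}=v_i-(1+h\partial)v_{i+1}$. Substitution into \eqref{eq:controller} gives
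\begin{align}
e_{i+1}&=D^{-1}(u_i-\hat u_i), \label{eq:error}\\
v_{i+1}-v^\circ&=\Gamma(v_i-v^\circ)+\frac{s}{(1+hs)D}\,\hat u_i, \label{eq:velocity}\\
u_{i+1}&=\Gamma u_i+\frac{S}{1+hs}\,\hat u_i. \label{eq:input}
\end{align}
In particular, $e_1=0$ and $(1+h\partial)v_1=v_0$. The filter $\Gamma$ describes ACC.

\section{Maneuvers and Packet Losses}
\label{sec:losses}

\subsection{Leader maneuvers}

A \emph{maneuver} is a measurable input $u_0$ that vanishes for $t<0$ and has finite size
\begin{align*}
\|u_0\|_*\triangleq\sup_t|u_0(t)|+\sup_t|v_0(t)-v^\circ|.
\end{align*}
Sudden braking and repeated stop-and-go driving are both included. We put $\underline v\triangleq\inf_t v_0(t)$ and $\overline v\triangleq\sup_t v_0(t)$.

\subsection{Receivers with a timeout}

Each vehicle $i\ge1$ transmits $u_i(jT)$ at the times $jT$, $j=0,1,\ldots$, where $T>0$. The packet at time zero arrives. Any subset of the others may be lost, and this subset may differ from link to link. Let $t_i^{\mathrm{last}}(t)$ be the last successful transmission time of vehicle $i$ up to time $t$. The receiver with timeout $\Theta>0$ outputs
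\begin{align}
\hat u_i(t)=\begin{cases}
u_i(t_i^{\mathrm{last}}(t)), & t-t_i^{\mathrm{last}}(t)<\Theta,\\
0, & \text{otherwise}.
\end{cases}\label{eq:timeout}
\end{align}
The receiver of \cite{chen2025} corresponds to $\Theta=\infty$. Our proof of the distance bounds uses only the following property.

\begin{assumption}\label{ass:channel}
There are constants $c,b,\vartheta,\Theta>0$ such that, for all $i\ge1$, the signal $\hat u_i$ is measurable and
\begin{align}
\big(\hat u_i(t)-cu_i(t)\big)^2\le b^2\Big(u_i(t)^2+\frac{\vartheta^2}{\Theta}\int_{t-\Theta}^t\dot u_i(t')^2\,\dd t'\Big) \label{eq:channel}
\end{align}
for all $t$.
\end{assumption}

\begin{lemma}\label{lem:channel}
Suppose $\hat u_i(t)=\theta_i(t)u_i(t-\delta_i(t))$ with measurable $\theta_i(t)\in[0,1]$ and $\delta_i(t)\in[0,\Theta]$. Then Assumption~\ref{ass:channel} holds for any $c>1/2$ with
\begin{align}
b=c,\qquad \vartheta^2=\Theta^2/(2c-1). \label{eq:parameters}
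\end{align}
In particular, it holds for \eqref{eq:timeout} under all loss sequences.
\end{lemma}
\begin{proof}
The left side of \eqref{eq:channel} is convex in $\theta_i(t)$, so it suffices to consider the values $0$ and $1$. The first is immediate. For the second, let $\varepsilon=u_i(t-\delta_i(t))-u_i(t)$. Since $(1-c)^2+(2c-1)=c^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
\big((1-c)u_i+\varepsilon\big)^2\le c^2\big(u_i^2+\varepsilon^2/(2c-1)\big).
\end{align*}
Finally, $\varepsilon^2\le\Theta\int_{t-\Theta}^t\dot u_i^2$.
\end{proof}

Lemma~\ref{lem:channel} also covers variable delays, reordered packets, clipping of the received value, and vehicles without a radio.

We call a solution of \eqref{eq:vehicle}--\eqref{eq:controller} a \emph{trajectory} if it is generated by a maneuver and satisfies Assumption~\ref{ass:channel}. Multiplying all deviations from equilibrium by a constant produces another trajectory. By induction from \eqref{eq:vehicle}--\eqref{eq:input} and \eqref{eq:channel}, the signals $v_i-v^\circ,a_i,u_i,\dot u_i,\hat u_i,e_i$ are bounded by $C_i\|u_0\|_*$ for each $i\ge1$, where $C_i$ may depend on $i$. Our task is to remove that dependence.

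\begin{remark}
One cannot do so by showing that $u_i\mapsto u_{i+1}$ has gain at most one. Suppose that $u_i$ stays at a nonzero constant for a long time and that the feedforward is switched on and off periodically. By \eqref{eq:input}, $u_{i+1}$ approaches the same constant plus a nonzero ripple of mean zero. Both the peak and the mean square increase, whatever the time gap.
\end{remark}

\section{Length-Independent Bounds on Inter-vehicle Distances}
\label{sec:bounds}

With the constants of Assumption~\ref{ass:channel}, define
\begin{align}
\Phi(\omega)&\triangleq|1-(1-c)S(\ii\omega)|+b|S(\ii\omega)|\sqrt{1+\vartheta^2\omega^2},\nonumber\\
h_+^2&\triangleq\sup_{\omega>0}\frac{\Phi(\omega)^2-1}{\omega^2}. \label{eq:hplus}
\end{align}
The quotient has a finite limit at zero and tends to $b^2\vartheta^2$ at infinity. Thus $0<h_+<\infty$.

\begin{theorem}\label{thm:main}
Consider the platoon \eqref{eq:vehicle}--\eqref{eq:controller}, started in equilibrium. Suppose that Assumption~\ref{ass:channel} holds and $h>h_+$. Then there are $C,\alpha>0$ and a sequence $\epsilon_i\to0$ of nonnegative numbers, depending only on $\td,\kp,\kd,h,c,b,\vartheta,\Theta$, such that
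\begin{gather}
|u_i(t)|+|a_i(t)|+|e_i(t)|\le Ci^{-\alpha}\|u_0\|_*, \label{eq:main-decay}\\
\underline v-\epsilon_i\|u_0\|_*\le v_i(t)\le\overline v+\epsilon_i\|u_0\|_*, \label{eq:main-velocity}\\
h\underline v-\epsilon_i\|u_0\|_*\le d_i(t)-r\le h\overline v+\epsilon_i\|u_0\|_* \label{eq:main-distance}
\end{gather}
for every maneuver, every $i\ge1$, and every $t$.
\end{theorem}

If $\underline v\ge0$, any standstill distance $r>\|u_0\|_*\max_i\epsilon_i$ therefore excludes collisions at all lengths.

The hypotheses of Theorem~\ref{thm:main} are in force for the rest of this section. We first derive an energy estimate. We then identify the large-scale limits of the platoon, and finally transfer the regularity of these limits back to individual vehicles.

\subsection{A Lyapunov function along the platoon}

Slow disturbances move back by one vehicle every $h$ seconds. To follow them, set
\begin{align*}
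z_i(t)&\triangleq(v_i-v^\circ+\td a_i+\vartheta u_i)(t+ih),\\
w_i(t)&\triangleq b^{-1}(\hat u_i-cu_i)(t+ih).
\end{align*}
Up to the time shift, $z_i=(1+\td\partial)(1+\vartheta\partial)(v_i-v^\circ)$ and $\dot z_i=u_i+\vartheta\dot u_i$. Equation \eqref{eq:velocity} becomes
\begin{align}
z_{i+1}=\Lambda z_i+\partial Bw_i=z_i+\partial(A\dot z_i+Bw_i), \label{eq:recursion}
\end{align}
where
\begin{align*}
\Lambda(s)&\triangleq e^{hs}\,\frac{1-(1-c)S(s)}{1+hs},\qquad A(s)\triangleq\frac{\Lambda(s)-1}{s^2},\\
B(s)&\triangleq e^{hs}\,\frac{b(1+\td s)(1+\vartheta s)}{(1+hs)D(s)}.
\end{align*}
Since $\Lambda(0)=1$ and $\Lambda'(0)=0$, the function $A$ is regular at zero.

Call a convolution operator \emph{localized} if its kernel is a measure $\nu$ with $\int e^{\delta|t|}\,\dd|\nu|(t)<\infty$ for some $\delta>0$. The operators $\Lambda$, $B$, $\partial B$, and $\partial^2B$ are localized, being shifts of stable proper rational filters. The kernel of $\partial^2A=\Lambda-1$ has zero mass and zero first moment. Its first two antiderivatives thus decay exponentially, so $\partial A$ and $A$ are localized as well.

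\begin{lemma}\label{lem:lyapunov}
The quadratic form
\begin{align*}
E(f)\triangleq\int_\R\frac{\omega^2}{1-|\Lambda(\ii\omega)|}\,|\mathcal Ff(\omega)|^2\,\dd\omega
\end{align*}
is equivalent to $\|f\|_{H^1}^2$. There is $\kappa\in(0,1)$ such that
\begin{align}
E(\Lambda f+\partial Bg)\le E(f)-\|\dot f\|^2+\kappa^2\|g\|^2 \label{eq:lyapunov}
\end{align}
for all $f\in H^1$ and $g\in L^2$. Moreover, $0<B(0)\le\kappa A(0)$.
\end{lemma}
\begin{proof}
On the imaginary axis, \eqref{eq:hplus} and $h>h_+$ give
\begin{align*}
|\Lambda|+\omega^2|B|=\frac{\Phi(\omega)}{\sqrt{1+h^2\omega^2}}\le1-\frac{c_0\omega^2}{1+\omega^2}
\end{align*}
for some $c_0>0$. Also, $1-|\Lambda|=A(0)\omega^2+O(|\omega|^3)$ near zero, so $1-|\Lambda|\le C\omega^2/(1+\omega^2)$ everywhere. These two bounds prove the equivalence of norms. They also give
\begin{align*}
\omega^2|B|\le\kappa(1-|\Lambda|)
\end{align*}
for some $\kappa\in(0,1)$. Letting $\omega\to0$ yields $b/\kp=B(0)\le\kappa A(0)$.

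For $\omega\ne0$, convexity gives
\begin{align*}
|\Lambda\mathcal Ff+\ii\omega B\mathcal Fg|^2\le|\Lambda||\mathcal Ff|^2+\frac{\omega^2|B|^2}{1-|\Lambda|}|\mathcal Fg|^2.
\end{align*}
Multiplying by $\omega^2/(1-|\Lambda|)$ and integrating proves \eqref{eq:lyapunov}.
\end{proof}

\subsection{Energy estimates in a time window}

Fix $\kappa_1\in(\kappa,1)$. For a center $t_0\in\R$ and a radius $R\ge1$, put
\begin{align*}
\phi(t)\triangleq\sech\frac{t-t_0}{R},\qquad N_R(f)\triangleq\frac1R\int_\R\phi^2(f^2+\dot f^2)\,\dd t.
\end{align*}
We have $|\dot\phi|\le\phi/R$ and $|\ddot\phi|\le\phi/R^2$. Hence $E(\phi f)$ is equivalent to $RN_R(f)$, uniformly in $t_0$ and $R$. Note also that $N_R(1)=2$, and that $N_{R'}(f)\le(R/R')N_R(f)$ for $1\le R'\le R$ and a common center.

The next lemma concerns only the linear recursion. It requires no relation between $z$ and $w$.

\begin{lemma}\label{lem:weighted}
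There are $R_0\ge1$ and $c_1>0$ with the following property. If $R\ge R_0$, $z$ is bounded and Lipschitz, and $w$ is bounded and measurable, then $z^+\triangleq\Lambda z+\partial Bw$ satisfies
\begin{align}
E(\phi z^+)&\le(1+CR^{-2})E(\phi z)\nonumber\\
&\quad-c_1\big(\|\phi\dot z\|^2-\kappa_1^2\|\phi w\|^2\big). \label{eq:weighted}
\end{align}
\end{lemma}
\begin{proof}
We have $|\phi(t)-\phi(t')|\le(e^{|t-t'|/R}-1)\phi(t')$. For a fixed localized operator $P$ and large $R$, Young's convolution inequality therefore gives
\begin{align*}
\|\phi Pf\|\le C\|\phi f\|,\qquad\|\phi Pf-P(\phi f)\|\le CR^{-1}\|\phi f\|.
\end{align*}
For $P\in\{A,B\}$, the operators $\partial P$ and $\partial^2P$ are also localized. By the product rule, both bounds then hold with the $H^2$ norm on the left.

Define $F=A\dot z+Bw$ and
\begin{align*}
X&=\Lambda(\phi z)+\partial B(\phi w),\\
G&=\phi F-A\partial(\phi z)-B(\phi w).
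\end{align*}
Since $z^+=z+\dot F$, we have $\phi z^+=X+\dot G-\dot\phi F$. Let
\begin{align*}
p=\|\phi\dot z\|+\|\phi w\|,\qquad q=(\|\phi z\|+p)/R.
\end{align*}
The preceding bounds give
\begin{align*}
\|G\|_{H^2}&\le Cq, & \|\dot\phi F\|_{H^1}&\le Cp/R\le Cq,\\
\|\dot X\|&\le C(p+q), & \|X\|_{H^1}&\le CRq.
\end{align*}
By its Fourier expression, the bilinear form of $E$ satisfies $|E(X,\dot G)|\le C\|\dot X\|\|G\|_{H^2}$. Expanding the square, we obtain
\begin{align*}
E(\phi z^+)\le E(X)+Cq(p+q).
\end{align*}
Now apply \eqref{eq:lyapunov} to $X$ and use $\|\partial(\phi z)\|^2\ge\|\phi\dot z\|^2-2pq$. This gives
\begin{align*}
E(\phi z^+)\le E(\phi z)-\|\phi\dot z\|^2+\kappa^2\|\phi w\|^2+Cq(p+q).
\end{align*}
Let $\eta=(\kappa_1^2-\kappa^2)/(1+\kappa_1^2)$. For large $R$, the last term is at most
\begin{align*}
\eta\big(\|\phi\dot z\|^2+\|\phi w\|^2\big)+CR^{-2}E(\phi z).
\end{align*}
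Since $\kappa^2+\eta=(1-\eta)\kappa_1^2$, the result follows with $c_1=1-\eta$.
\end{proof}

\begin{lemma}\label{lem:energy}
After $R_0$ is increased, there is $c_2>0$ such that every trajectory satisfies
\begin{align}
\|\phi\dot z_i\|^2-\kappa_1^2\|\phi w_i\|^2\ge c_2\big(\|\phi\dot z_i\|^2+\|\phi w_i\|^2\big) \label{eq:sector}
\end{align}
for $R\ge R_0$ and $i\ge1$. Moreover, for all $m\ge1$ and $\xi\in\R$,
\begin{align}
&\max_iN_R(z_i-\xi)+\frac1R\sum_i\big(\|\phi\dot z_i\|^2+\|\phi w_i\|^2\big)\nonumber\\
&\qquad\le CN_R(z_m-\xi), \label{eq:energy}
\end{align}
where $i$ ranges over $m\le i\le m+2R^2$.
\end{lemma}
\begin{proof}
Write $u=u_i(\cdot+ih)$. Integrating \eqref{eq:channel} against $\phi^2$ gives
\begin{align*}
\|\phi w_i\|^2\le e^{2\Theta/R}\big(\|\phi u\|^2+\vartheta^2\|\phi\dot u\|^2\big).
\end{align*}
Integration by parts gives
\begin{align*}
\|\phi\dot z_i\|^2&=\|\phi u\|^2+\vartheta^2\|\phi\dot u\|^2-2\vartheta\int\phi\dot\phi\,u^2\,\dd t\\
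&\ge(1-2\vartheta/R)\big(\|\phi u\|^2+\vartheta^2\|\phi\dot u\|^2\big).
\end{align*}
As $\kappa_1<1$, these imply \eqref{eq:sector} for large $R$.

The pair $(z_i-\xi,w_i)$ also satisfies \eqref{eq:recursion}. Insert \eqref{eq:sector} into \eqref{eq:weighted} and iterate. Since $(1+CR^{-2})^{2R^2+1}$ is bounded, we obtain \eqref{eq:energy}.
\end{proof}

\subsection{The large-scale limit}

We now rescale the vehicle index by $R^2$ and time by $R$. The rescaled index $\sigma$ serves as the evolution variable of a diffusion equation.

\begin{lemma}\label{lem:limit}
Consider a sequence of trajectories, each with its own $m,t_0,\xi,R$, such that $R\to\infty$ and $N_R(z_m-\xi)\le1$. On $[0,2]\times\R$, define
\begin{align*}
Z(\sigma,x)\triangleq z_{m+\lfloor R^2\sigma\rfloor}(t_0+Rx)-\xi.
\end{align*}
Along a subsequence, $Z$ converges in $L^2_{\mathrm{loc}}$ to a weak solution $V$ of
\begin{align}
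V_\sigma=(\mu V_x)_x,\qquad\mu_0\le\mu(\sigma,x)\le\mu_1, \label{eq:pde}
\end{align}
where $\mu$ is measurable, $\mu_0=A(0)(1-\kappa/\kappa_1)>0$, and $\mu_1=A(0)(1+\kappa/\kappa_1)$. The initial value of $V$ is the weak limit of $Z(0,\cdot)$, and
\begin{align}
\sup_\sigma\int V^2\sech^2x\,\dd x+\iint V_x^2\sech^2x\,\dd x\,\dd\sigma\le C. \label{eq:limit-energy}
\end{align}
\end{lemma}
\begin{proof}
\emph{Step 1: compactness.} Let
\begin{align*}
W(\sigma,x)=Rw_{m+\lfloor R^2\sigma\rfloor}(t_0+Rx).
\end{align*}
By \eqref{eq:energy}, $Z$ satisfies \eqref{eq:limit-energy}, and $W$ is bounded in $L^2$ with weight $\sech^2x$. The recursion \eqref{eq:recursion} reads
\begin{align}
R^2\big(Z(\sigma+R^{-2},\cdot)-Z(\sigma,\cdot)\big)=F_x(\sigma,\cdot), \label{eq:scaled}
\end{align}
where $F=A_RZ_x+B_RW$. Here $A_R$ and $B_R$ act in $x$ and have transfer functions $A(s/R)$ and $B(s/R)$. Their kernels concentrate at the origin, and $F$ is bounded in the same weighted space.

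Write $[\sigma]=\lfloor R^2\sigma\rfloor/R^2$. For $g\in C_c^\infty(\R)$, summing \eqref{eq:scaled} gives
\begin{align}
\int\big(Z(\sigma',\cdot)-Z(\sigma,\cdot)\big)g\,\dd x=-\int_{[\sigma]}^{[\sigma']}\!\!\int Fg_x\,\dd x\,\dd\sigma''. \label{eq:weak}
\end{align}
The right side is $O((|\sigma'-\sigma|+R^{-2})^{1/2})$. By the Arzel\`a--Ascoli argument, every fixed mollification of $Z$ in $x$ has a locally uniformly convergent subsequence. Because $Z_x$ is bounded in $L^2_{\mathrm{loc}}$, these mollifications approximate $Z$ in $L^2_{\mathrm{loc}}$ uniformly along the sequence. A diagonal subsequence therefore converges in $L^2_{\mathrm{loc}}$ to some $V$, which satisfies \eqref{eq:limit-energy}.

We may also assume that $Z(0,\cdot)$ converges weakly, and that $Y\triangleq(Z_x,W)$ converges weakly to $\overline Y\triangleq(V_x,\overline W)$. Passing to the limit in \eqref{eq:weak} identifies the initial value and gives
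\begin{align}
V_\sigma=\big(A(0)V_x+B(0)\overline W\big)_x. \label{eq:flux}
\end{align}

\emph{Step 2: the channel constraint survives in the limit.} We show that $\kappa_1|\overline W|\le|V_x|$ almost everywhere. Take $0\le\psi\in C_c^\infty(0,2)$ and $\chi(x)=\sech((x-x_0)/\rho)$, with $x_0\in\R$ and $0<\rho<1$. For a pair $Y'=(f,g)$, define the quadratic form
\begin{align*}
Q(Y')\triangleq\iint\psi(\sigma)\chi(x)^2(f^2-\kappa_1^2g^2)\,\dd x\,\dd\sigma,
\end{align*}
and let $Q(\cdot\,;\cdot)$ be its bilinear form. By \eqref{eq:sector} with radius $\rho R$, we have $Q(Y)\ge0$ for large $R$.

Let $I\subset(0,2)$ be a compact interval whose interior contains the support of $\psi$. Let $\mathcal J$ be convolution in $(\sigma,x)$ with a smooth mollifier of sufficiently small support. Since \eqref{eq:scaled} is linear and translation invariant, it also holds on $I$ for the pair
\begin{align*}
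\tilde Z=Z-\mathcal JZ,\qquad\tilde W=W-\mathcal JW.
\end{align*}
Apply Lemma~\ref{lem:weighted} to this pair at each $\sigma$, with center $t_0+Rx_0$ and radius $\rho R$. Let $H(\sigma)$ denote $R^{-1}$ times the corresponding value of $E$. Then
\begin{align*}
&c_1\int\chi^2(\tilde Z_x^2-\kappa_1^2\tilde W^2)\,\dd x\\
&\qquad\le R^2\big(H(\sigma)-H(\sigma+R^{-2})\big)+C\rho^{-2}H(\sigma),
\end{align*}
and $0\le H(\sigma)\le C\int\chi^2(\tilde Z^2+R^{-2}\tilde Z_x^2)\,\dd x$. Multiply by $\psi$, integrate, and move the difference quotient onto $\psi$. We get
\begin{align}
Q(Y-\mathcal JY)\le C'\int_I\!\int\chi^2(\tilde Z^2+R^{-2}\tilde Z_x^2)\,\dd x\,\dd\sigma, \label{eq:fluctuation}
\end{align}
where $C'$ depends on $\psi$ and $\rho$ but not on $R$ or $\mathcal J$.

Since $Q(Y)\ge0$, the left side of \eqref{eq:fluctuation} is at least $Q(\mathcal JY)-2Q(Y;\mathcal JY)$. As $R\to\infty$, we have $Z\to V$, $\mathcal JZ\to\mathcal JV$, and $\mathcal JY\to\mathcal J\overline Y$ strongly in $L^2(I\times\R,\chi^2)$. Indeed, they converge locally, and their tails are uniformly small because $\chi(x)/\sech x\to0$ as $|x|\to\infty$. Hence
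\begin{align*}
Q(\mathcal J\overline Y)-2Q(\overline Y;\mathcal J\overline Y)\le C'\int_I\!\int\chi^2(V-\mathcal JV)^2\,\dd x\,\dd\sigma.
\end{align*}
Shrinking the mollifier gives $Q(\overline Y)\ge0$. The function $\psi$ is arbitrary, and $\chi^2/(2\rho)$ is an approximate identity as $\rho\to0$. Thus $\kappa_1|\overline W|\le|V_x|$ almost everywhere.

\emph{Step 3: the coefficient.} Set $\mu=A(0)+B(0)\overline W/V_x$ where $V_x\ne0$, and $\mu=A(0)$ elsewhere. Then \eqref{eq:flux}, Step~2, and $0<B(0)\le\kappa A(0)$ yield \eqref{eq:pde}.
\end{proof}

In the limit, the losses determine only the coefficient $\mu$. We know nothing about its continuity, but the following classical result needs none.

\begin{prop}[{\cite{nash1958,moser1964}; see also \cite[Ch.~III]{lsu1968}}]\label{prop:nash}
Let $V$ be a weak solution of \eqref{eq:pde} on $\mathcal D=(0,2)\times(-1,1)$, with $V\in L^\infty_\sigma L^2_x$ and $V_x\in L^2(\mathcal D)$. Then $V$ has a continuous representative. There are $\beta\in(0,1)$ and $C$, depending only on $\mu_0$ and $\mu_1$, such that $|V(1,0)|\le C\|V\|_{L^2(\mathcal D)}$ and
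\begin{align*}
|V(\sigma,x)-V(1,0)|\le C\big(|x|+|\sigma-1|^{1/2}\big)^\beta\|V\|_{L^2(\mathcal D)}
\end{align*}
whenever $|x|\le1/2$ and $|\sigma-1|\le1/2$.
\end{prop}

\subsection{From the limit back to individual vehicles}

Fix a vehicle $n$ and a center $t_0$. For integers $R\ge R_0$ with $R^2<n$, we measure the oscillation at scale $R$ by
\begin{align*}
\Omega(R)\triangleq\min_{\xi\in\R}N_R(z_{n-R^2}-\xi).
\end{align*}

\begin{lemma}\label{lem:decay}
There are integers $M\ge2$ and $R_1\ge R_0$ such that
\begin{align*}
\Omega(R)\le\tfrac14\Omega(MR)
\end{align*}
for all trajectories, all $n$ and $t_0$, and all integers $R\ge R_1$ with $(MR)^2<n$.
\end{lemma}
\begin{proof}
Fix $M\ge2$ and suppose that no $R_1$ works. After multiplying trajectories by constants, we obtain a sequence with $R\to\infty$, $\Omega(MR)\le1$, and $\Omega(R)>1/4$. Apply Lemma~\ref{lem:limit} with radius $MR$, with $m=n-(MR)^2$, and with the minimizer $\xi$ for $\Omega(MR)$. Vehicle $n$ corresponds to $\sigma=1$.

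Let $V^*=V(1,0)$. For $n-2R^2\le i<n-R^2$, estimate \eqref{eq:energy} gives
\begin{align*}
\Omega(R)\le CN_R(z_i-\xi-V^*).
\end{align*}
Average over these $i$ and let $R\to\infty$. The derivative term in $N_R$ carries a factor $(MR)^{-2}$ after rescaling, so it disappears. The tails are uniformly small because $M\ge2$. We obtain
\begin{align*}
\frac14\le CM^3\int_{1-2M^{-2}}^{1-M^{-2}}\!\int(V-V^*)^2\sech^2(Mx)\,\dd x\,\dd\sigma.
\end{align*}
By Proposition~\ref{prop:nash} and \eqref{eq:limit-energy}, the region $|x|\le1/2$ contributes at most $CM^{-2\beta}$. For $|x|\ge1/2$, we have $\sech^2(Mx)\le4e^{1-M}\sech^2x$, so the remaining region contributes at most $CMe^{-M}$. These constants do not depend on $M$. For large $M$, this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By scaling, we may take $\|u_0\|_*$ equal to a fixed positive constant so small that $z_1^2+\dot z_1^2\le1/2$. Then $N_R(z_1)\le1$ for every center and radius. The finitely many vehicles $n\le R_1^2$ are covered by the bounds in Section~\ref{sec:losses}.

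\emph{Step 1: uniform bounds.} Let $n>R_1^2$ and $t_0\in\R$. Put $\rho_j=M^jR_1$, and let $J$ be the largest index with $\rho_J^2<n$. Thus $1/M\le\rho_J/\sqrt n<1$. Let $\xi_j$ be the minimizer for $\Omega(\rho_j)$.

Estimate \eqref{eq:energy}, with $R=\sqrt n$, $m=1$, and $\xi=0$, gives $N_{\sqrt n}(z_i)\le C$ for $1\le i\le n$. Consequently $N_{\rho_J}(z_i)\le C$, so that $\Omega(\rho_J)\le C$ and $|\xi_J|\le C$. Lemma~\ref{lem:decay} and \eqref{eq:energy} now yield
\begin{align}
N_{\rho_j}(z_i-\xi_j)\le C4^{j-J},\qquad n-\rho_j^2\le i\le n, \label{eq:scales}
\end{align}
for $0\le j\le J$.

Comparing two consecutive scales at $i=n$ gives $|\xi_j-\xi_{j+1}|\le C2^{j-J}$. At $j=0$, \eqref{eq:scales} and the Sobolev inequality give
\begin{align}
|z_n(t_0)-\xi_0|^2+\int_{t_0-1}^{t_0+1}\dot z_n^2\,\dd t\le C4^{-J}. \label{eq:bottom}
\end{align}
Summing the geometric series, we find $|z_n(t_0)-\xi_j|\le C2^{j-J}$. Hence $|z_n(t_0)|\le C$ and
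\begin{align}
N_{\rho_j}\big(z_i-z_n(t_0)\big)\le C4^{j-J},\qquad n-\rho_j^2\le i\le n. \label{eq:point}
\end{align}

We have $2^{-J}\le Cn^{-\alpha}$ with $\alpha=\ln2/(2\ln M)$, and \eqref{eq:bottom} holds for every $t_0$. Up to a shift, $u_n=(1+\vartheta\partial)^{-1}\dot z_n$, so $|u_n|\le Cn^{-\alpha}$. The same bound follows for the $L^2$ norm of $\dot u_n$ on each unit interval. It then follows for $\hat u_n$ by \eqref{eq:channel}, for $a_n$ by \eqref{eq:vehicle}, and for $e_{n+1}$ by \eqref{eq:error}. This proves \eqref{eq:main-decay}. It also shows that, uniformly in $t$,
\begin{align}
v_n(t+nh)-v^\circ=z_n(t)+O(n^{-\alpha}). \label{eq:vz}
\end{align}

\emph{Step 2: the maximum principle.} Suppose there are $\epsilon>0$ and a sequence of trajectories, centers, and indices $n\to\infty$ with $z_n(t_0)\le\underline v-v^\circ-\epsilon$. Along a subsequence,
\begin{align*}
\underline v-v^\circ\to\underline\xi,\qquad z_n(t_0)\to\zeta\le\underline\xi-\epsilon,\qquad\rho_J/\sqrt n\to\rho>0.
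\end{align*}
Apply Lemma~\ref{lem:limit} with $R=\sqrt n$, $m=1$, and $\xi=0$.

Since $v_1$ is an average of past values of $v_0$, we have $v_1\ge\underline v$. The remaining part $\td a_1+\vartheta u_1$ of $z_1$ is the derivative of a uniformly bounded function, so it tends weakly to zero after rescaling. Thus $V(0,\cdot)\ge\underline\xi$.

By \eqref{eq:pde} and \eqref{eq:limit-energy}, $V\sech x$ lies in $L^2(0,2;H^1)$ and has its $\sigma$-derivative in $L^2(0,2;H^{-1})$. We may therefore test \eqref{eq:pde} with $g\sech^2x$, where $g=\max\{\underline\xi-V,0\}$. This gives
\begin{align*}
\frac12\frac{\dd}{\dd\sigma}\int g^2\sech^2x\,\dd x
&\le\int\mu\big(2g|g_x|-g_x^2\big)\sech^2x\,\dd x\\
&\le\mu_1\int g^2\sech^2x\,\dd x.
\end{align*}
Gronwall's inequality implies $V\ge\underline\xi$.

Now fix $l\in\mathbb N$ and pass to the limit in \eqref{eq:point} with $j=J-l$. The mean of $(V-\zeta)^2$ over
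\begin{align*}
(1-\rho^2M^{-2l},1)\times(-\rho M^{-l},\rho M^{-l})
\end{align*}
is at most $C4^{-l}$. It is also at least $\epsilon^2$, which is impossible for large $l$.

By \eqref{eq:vz}, the supremum of $\max\{\underline v-v_n(t),0\}$ over all normalized trajectories and all $t$ therefore tends to zero. By Step~1, it is finite for each $n$. Changing the sign of all deviations gives the upper bound in \eqref{eq:main-velocity}. Finally, \eqref{eq:main-distance} follows from $d_i=r+hv_i+e_i$ after enlarging $\epsilon_i$.
\end{proof}

Theorem~\ref{thm:main} also controls the error made by examining only the front of a platoon. Let $d_{\min}(n)\triangleq\min_{2\le i\le n}\inf_{t\ge0}d_i(t)$.

\begin{corollary}\label{cor:finite}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\epsilon>0$ there is $n_0\ge2$, independent of the maneuver and the losses, with the following properties.
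\begin{enumerate}
\item If $\underline v\ge0$ and $r>\epsilon\|u_0\|_*$, then $d_i(t)>0$ for all $i>n_0$ and all $t$.
\item If $u_0(t)\to0$ and $v_0(t)\to\underline v$ as $t\to\infty$, as in braking, then
\begin{align*}
0\le d_{\min}(n_0)-d_{\min}(n)\le\epsilon\|u_0\|_*,\qquad n\ge n_0.
\end{align*}
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $n_0\ge2$ with $\epsilon_i\le\epsilon$ for $i>n_0$. The first claim follows from \eqref{eq:main-distance}. In the second case, $u_1$, $\dot u_1$, and $\hat u_1$ tend to zero. By \eqref{eq:error} and \eqref{eq:velocity}, $d_2(t)\to r+h\underline v$. Thus $d_{\min}(n_0)\le r+h\underline v$, and \eqref{eq:main-distance} applies again.
\end{proof}

\section{The Time-Gap Threshold}
\label{sec:threshold}

\subsection{Receivers with a timeout}

We call a time gap \emph{safe} if there is $K<\infty$ such that
\begin{align*}
d_i(t)\ge r+hv^\circ-K\|u_0\|_*
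\end{align*}
for all vehicles, times, maneuvers, and loss sequences. One standstill distance then protects platoons of every length against all maneuvers of a given size. Define
\begin{align*}
h_-^2\triangleq\sup_{\omega>0}\frac{|1-S(\ii\omega)|^2-1}{\omega^2}.
\end{align*}
This is the familiar string-stability limit of ACC, since $|\Gamma(\ii\omega)|\le1$ holds for all $\omega$ exactly when $h\ge h_-$. Letting $\omega\to0$ shows that $h_-^2\ge2/\kp$.

For $c>1/2$ and $\vartheta$ as in \eqref{eq:parameters}, put
\begin{align*}
f_1&=\kd^2-2\kp, & g_1&=\kd^2-c\kp,\\
f_2&=1-2\td\kd, & g_2&=c^2-2c\td\kd+c\kp(\td^2+\vartheta^2),\\
f_3&=\td^2, & g_3&=c\td^2(c+\kp\vartheta^2),
\end{align*}
and
\begin{align*}
\gamma_0&\triangleq\kp(f_2-g_2)+2f_1-cg_1,\\
\gamma_1&\triangleq\kp(f_3-g_3)+2f_2-cg_2,\\
\gamma_2&\triangleq2f_3-cg_3.
\end{align*}

\begin{theorem}\label{thm:sharp}
Consider the platoon \eqref{eq:vehicle}--\eqref{eq:controller}, started in equilibrium, with the receiver \eqref{eq:timeout}. Let $c>1/2$, and compute $h_+$ from \eqref{eq:parameters} and \eqref{eq:hplus}.
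\begin{enumerate}
\item Every $h>h_+$ is safe.
\item No $h<h_-$ is safe. In fact, a permanent outage gives $\inf_{i,t}d_i(t)=-\infty$ for every $r$ and every maneuver with nonconstant $v_0$.
\item If
\begin{align}
\gamma_0\ge0,\qquad\gamma_2\ge0,\qquad\gamma_1\ge-2\sqrt{\gamma_0\gamma_2}, \label{eq:test}
\end{align}
then $h_-=h_+=\sqrt{2/\kp}$.
\end{enumerate}
For any fixed $\td,\kd,\Theta>0$, condition \eqref{eq:test} holds with $c=1$ for all sufficiently small $\kp>0$.
\end{theorem}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:channel} and Theorem~\ref{thm:main}.

For part 2, let all packets after time zero be lost, so that $\hat u_i=0$ for $i\ge1$. Put $y_i=d_i-r-hv^\circ$. By \eqref{eq:velocity}, $\mathcal Ly_i=\Gamma^{i-2}\mathcal Ly_2$ for $i\ge2$, where
\begin{align*}
\mathcal Ly_2(s)=\frac{1-\Gamma(s)}{s(1+hs)}\,\mathcal L(v_0-v^\circ)(s)
\end{align*}
is analytic and not identically zero on $\operatorname{Re}s>0$. As $h<h_-$, we have $|\Gamma|>1$ on a nonempty open subset of this half-plane. Choose $s$ there with $\mathcal Ly_2(s)\ne0$, and let $s'=\operatorname{Re}s$.

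If $y_i\ge-K$ for all $i$, with $K\ge0$, then $|y_i|\le y_i+2K$. Therefore
\begin{align*}
|\Gamma(s)|^{i-2}|\mathcal Ly_2(s)|\le\Gamma(s')^{i-2}\mathcal Ly_2(s')+2K/s'.
\end{align*}
The right side is bounded because $0<\Gamma(s')<1$, whereas the left side diverges. This proves part 2.

For part 3, write $y=\omega^2>0$. Direct calculation gives
\begin{align*}
|D(\ii\omega)|^2=\kp^2+f_1y+f_2y^2+f_3y^3.
\end{align*}
Furthermore, $|D|\Phi=\Phi_1+\Phi_2$, where $\Phi_1,\Phi_2\ge0$ and
\begin{align*}
\Phi_1^2&=(\kp-cy)^2+y(\kd-c\td y)^2,\\
\Phi_2^2&=c^2y^2(1+\td^2y)(1+\vartheta^2y).
\end{align*}
Use $(\Phi_1+\Phi_2)^2\le(1+\lambda)(\Phi_1^2+\Phi_2^2/\lambda)$ with $\lambda=cy/\kp$. We obtain
\begin{align*}
\kp|D|^2\Phi^2\le(\kp+cy)(\kp^2+g_1y+g_2y^2+g_3y^3).
\end{align*}
Subtract this from $(\kp+2y)|D|^2$. The constant and linear terms cancel, leaving
\begin{align*}
\kp|D|^2\big(1+2y/\kp-\Phi^2\big)\ge y^2(\gamma_0+\gamma_1y+\gamma_2y^2).
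\end{align*}
Under \eqref{eq:test}, the right side is nonnegative, so $h_+^2\le2/\kp$. Since $b=c$, the triangle inequality gives $|1-S|\le\Phi$. Hence $2/\kp\le h_-^2\le h_+^2$, which proves part 3.

Finally, take $c=1$ and let $\kp\to0$. Then $(\gamma_0,\gamma_1,\gamma_2)$ tends to $(\kd^2,1-2\td\kd,\td^2)$, which satisfies \eqref{eq:test} strictly.
\end{proof}

\begin{remark}
A collision under a permanent outage depends on only finitely many packets. Thus, if $h<h_-$, independent losses with any probability $p>0$ give a positive collision probability in sufficiently long platoons, for every $r$ and every maneuver with nonconstant $v_0$. If $h>h_+$ and $r$ is large enough, that probability is zero at every length and for every $p$.
\end{remark}

\subsection{Receivers that hold the last value}

Let $\varphi\approx4.4934$ be the positive minimizer of $(\sin\varphi)/\varphi$, and let $\nu_*\triangleq-(\sin\varphi)/\varphi\approx0.21723$. In the $\ell$-consecutive loss model of \cite{chen2025}, packets arrive on every link exactly at the multiples of $\Delta\triangleq(\ell+1)T$.

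\begin{theorem}\label{thm:hold}
Consider the platoon \eqref{eq:vehicle}--\eqref{eq:controller}, started in equilibrium, with $\Theta=\infty$ in \eqref{eq:timeout}. Suppose
\begin{align*}
h_-<h<\sqrt{2(1+\nu_*)/\kp}.
\end{align*}
Then, for all sufficiently large $\ell$, the $\ell$-consecutive losses and the maneuver $u_0(t)=\bar u\cos(\varphi t/\Delta)$, $t\ge0$, give $\inf_{i,t}d_i(t)=-\infty$ for every $r$ and every $\bar u\ne0$.
\end{theorem}

The proof is in the Appendix. Under \eqref{eq:test}, the range in Theorem~\ref{thm:hold} is $2<\kp h^2<2.434\ldots$. These time gaps are safe when stale values are discarded and unsafe when they are held. The same example applies to any timeout $\Theta\ge\Delta$, so part 3 of Theorem~\ref{thm:sharp} needs some restriction on $\Theta$.

\begin{remark}
Theorem~\ref{thm:main} does apply to the holding receiver if no link loses more than $\ell$ packets in a row. Assumption~\ref{ass:channel} then holds with $c=1$, $\Theta=\Delta$, any $b>0$, and $\vartheta=\Delta/b$. Letting $b\to0$ shows that the conclusions hold whenever
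\begin{align*}
h^2>\sup_{\omega>0}\big(2\Delta|S(\ii\omega)|/\omega+\Delta^2|S(\ii\omega)|^2\big).
\end{align*}
This bound tends to zero with $\Delta$, so short time gaps are covered when outages are short. We do not claim that it is sharp.
\end{remark}

\section{Numerical Examples}
\label{sec:examples}

Table~\ref{tab:examples} evaluates \eqref{eq:test} with $c=0.6$. Its first row uses the time constant and gains of \cite{ploeg2015}. The other rows use parameter sets from the fuel-efficiency study in \cite{chen2025}. Every row passes the test, so the last column is the exact threshold. With $T=0.1\,\mathrm{s}$, these timeouts keep a value for three to seven transmission periods. Shorter timeouts have the same threshold, because $\Phi$ increases with $\Theta$.

\begin{table}[t]
\centering
\small
\caption{Parameter sets satisfying \eqref{eq:test} with $c=0.6$}
\label{tab:examples}
\setlength{\tabcolsep}{4pt}
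\begin{tabular}{ccccrrrc}
\toprule
$\td$ & $\kp$ & $\kd$ & $\Theta$ & $\gamma_0$ & $\gamma_1$ & $\gamma_2$ & $h_\pm$ [s]\\
\midrule
0.1 & 0.20 & 0.70 & 0.7 & 0.016 & $1.378$ & 0.016 & 3.16\\
1.5 & 0.10 & 1.00 & 0.7 & 0.952 & $-3.194$ & 3.816 & 4.47\\
1.5 & 0.15 & 1.25 & 0.5 & 1.465 & $-4.377$ & 3.862 & 3.65\\
1.5 & 0.20 & 1.50 & 0.3 & 2.125 & $-5.527$ & 3.941 & 3.16\\
\bottomrule
\end{tabular}
\end{table}

The time gap $h=0.6\,\mathrm{s}$ used in \cite{chen2025} is well below these values. A permanent outage acts identically on both receivers. Any safety guarantee at that time gap and with these gains must therefore restrict the platoon length or the losses.

\section{Conclusion}
\label{sec:conclusion}

For homogeneous linear CACC platoons that start in equilibrium and discard stale packets, we proved distance bounds that hold above an explicit time gap, at every length, and under every loss sequence. Above that time gap, the effect of the losses on the minimum braking distance is confined, up to any tolerance, to the front of the platoon. Under condition \eqref{eq:test}, the threshold equals the one for a permanent outage.

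Several questions remain open. The constants $C$, $\alpha$, and $n_0$ come from compactness arguments, and explicit values are needed before Corollary~\ref{cor:finite} can serve as a numerical certificate. We have not decided the boundary case $h=\sqrt{2/\kp}$, nor the interval $[h_-,h_+]$ when its endpoints differ. Actuator saturation and initial states away from equilibrium are also outside our results.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:hold}]
Put $\omega_k=(\varphi+2\pi k)/\Delta$ for $k\in\mathbb Z$, and let $\Gamma_k=\Gamma(\ii\omega_k)$ and $\Pi(s)=S(s)/(s(1+hs))$. Since $h>h_-$, the maximum modulus principle gives $|\Gamma(s)|<1$ on the closed right half-plane, except at $s=0$.

\emph{Step 1: steady states.} All filters in \eqref{eq:error}--\eqref{eq:input} are stable. For the complex input $\bar ue^{\ii\omega_0t}$, each $u_n$ therefore approaches a steady state $\sum_kU_{n,k}e^{\ii\omega_kt}$. The response to the given maneuver is the real part of the response to this input.

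The steady-state sample at time $j\Delta$ is $x_ne^{\ii j\varphi}$, where $x_n=\sum_kU_{n,k}$. The held signal has Fourier coefficients $x_n(1-e^{-\ii\varphi})/(\ii\omega_k\Delta)$. Thus \eqref{eq:input} gives
\begin{align}
U_{n+1,k}=\Gamma_kU_{n,k}+\beta_kx_n,\quad\beta_k\triangleq\frac{1-e^{-\ii\varphi}}{\Delta}\Pi(\ii\omega_k). \label{eq:harmonics}
\end{align}
Here $\sum_k|\beta_k|<\infty$, $U_{1,0}=x_1\ne0$, and $U_{1,k}=0$ for $k\ne0$. For large $|\lambda|$, summing \eqref{eq:harmonics} yields
\begin{align}
\Xi(\lambda)\sum_{n\ge1}x_n\lambda^{-n}=x_1, \label{eq:generating}
\end{align}
where
\begin{align*}
\Xi(\lambda)&\triangleq(\lambda-\Gamma_0)(1-\Sigma(\lambda))-\beta_0,\\
\Sigma(\lambda)&\triangleq\sum_{k\ne0}\frac{\beta_k}{\lambda-\Gamma_k}.
\end{align*}
The function $\Xi$ is analytic on $|\lambda|>1$.

\emph{Step 2: a zero outside the unit circle.} As $\Delta\to\infty$,
\begin{align*}
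\beta_0=-\frac{\omega_0^2}{\kp}\,\frac{1-e^{-\ii\varphi}}{\ii\varphi}\,(1+o(1)).
\end{align*}
Consider $\lambda=\Gamma_0+\beta_0\zeta$ with $|\zeta|\le2$. We have $\Gamma'(0)=-h\ne0$, and $\Gamma(\ii\omega)$ is bounded away from $1$ outside each neighborhood of $\omega=0$. Also, $\beta_0=O(\Delta^{-2})$ and $|\omega_k|\le2|\omega_k-\omega_0|$ for $k\ne0$. It follows that
\begin{align*}
|\lambda-\Gamma_k|\ge C^{-1}\min\{1,|\omega_k|\},\qquad k\ne0,
\end{align*}
for large $\Delta$.

Since $|\Pi(\ii\omega)|\le C|\omega|/(1+|\omega|)^3$, the $k$th term of $\Sigma(\lambda)$ is at most $C\Delta^{-1}(1+\omega_k^2)^{-1}$ in modulus. Dominated convergence of the Riemann sums gives, uniformly in $\zeta$,
\begin{align*}
\Sigma(\lambda)\to\frac{1-e^{-\ii\varphi}}{2\pi}\int_\R\frac{\Pi(\ii\omega)}{1-\Gamma(\ii\omega)}\,\dd\omega=0.
\end{align*}
The integral vanishes because $\Pi/(1-\Gamma)$ is analytic on the closed right half-plane and is $O(|s|^{-2})$ at infinity.

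Consequently $\Xi(\Gamma_0+\beta_0\zeta)/\beta_0\to\zeta-1$ uniformly. By Hurwitz's theorem, $\Xi$ has a zero $\lambda_*=\Gamma_0+\beta_0(1+o(1))$. It satisfies
\begin{align*}
|\lambda_*|^2&=|\Gamma_0|^2+2\operatorname{Re}\beta_0+o(\omega_0^2)\\
&=1+\omega_0^2\big(2(1+\nu_*)/\kp-h^2\big)+o(\omega_0^2).
\end{align*}
Thus $|\lambda_*|>1$ for all large $\Delta$.

\emph{Step 3: distances.} Fix such a $\Delta$, and suppose that $y_n\triangleq d_n-r-hv^\circ\ge-K$ for all $n$ and $t$. By \eqref{eq:error} and \eqref{eq:velocity}, the steady state of $y_n=h(v_n-v^\circ)+e_n$ is almost periodic with frequencies $\pm\omega_k$. Its mean is therefore zero. Since it is bounded below by $-K$, each of its Fourier coefficients has modulus at most $K$.

We have $\partial^2(1+\td\partial)y_{n+1}=u_n-u_{n+1}$ and $\varphi\notin\pi\mathbb Z$. Hence the coefficient of $y_{n+1}$ at $\omega_0$ is
\begin{align*}
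\frac{U_{n+1,0}-U_{n,0}}{2\omega_0^2(1+\ii\td\omega_0)}.
\end{align*}
It follows that $U_{n,0}=O(n)$. As $\beta_0\ne0$, \eqref{eq:harmonics} gives $x_n=O(n)$. Identity \eqref{eq:generating} then extends to all $|\lambda|>1$. At $\lambda=\lambda_*$, it gives $x_1=0$, a contradiction.
\end{proof}

\end{document}
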